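# Optimal schedules for annealed Langevin dynamics in compositional simulation-based inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealed Langevin dynamics turns composite scores into samples from a posterior given many observations. Touron et al. (2026) bound its Wasserstein error for strongly log-concave bridging densities and deduce a tuning rule. For a target on $\mathbb R^d$ with log-concavity constant $m$ and condition number $\kappa$, their rule takes at least of order $\kappa^2/\delta^2$ steps to reach error $\delta\sqrt{d/m}$. The best known bound without annealing, due to Pedrotti and Whalley (2026), is $(\kappa/\delta)\log(1/\delta)$. We prove a global Wasserstein bound in which the centred part of the passage between two levels accumulates in square. Along the diffusion path, it yields an explicit schedule with $O(\delta^{-1}\min\{\kappa,\delta^{-1}\})$ steps, after a warm-up of $\lceil\log_2m\rceil$ steps. The cost therefore stays bounded as $\kappa\to\infty$, and the target need not be smooth. We prove a matching lower bound, with no logarithmic gap, over all monotone schedules whose step sizes are at most the inverse smoothness constant. For Gaussian individual posteriors, the composite score of Linhart et al. (2024) needs only $O(1/\delta)$ steps after the warm-up, whereas that of Geffner et al. (2023) can need $\Omega(\kappa)$.

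## 1 Introduction

Compositional methods in simulation-based inference (SBI) sample the posterior $\pi(\theta)\propto\lambda(\theta)^{1-n}\prod_{i=1}^np(\theta\mid x_i)$ from the diffused scores of the prior $\lambda$ and of the individual posteriors. We index the variance-preserving diffusion by its noise variance $v\in[0,1]$. Thus $\mu^v$ is the law of $\sqrt{1-v}\,\theta+\sqrt v\,z$, where $\theta\sim\mu$ and $z\sim\mathcal N(0,I_d)$ are independent. Let $s_{v,i}$ and $s_{v,\lambda}$ be the scores of $p(\cdot\mid x_i)^v$ and $\lambda^v$. Geffner et al. [8] and Linhart et al. [14] combine them as

$$s_v^G=\sum_is_{v,i}+(1-n)s_{v,\lambda},\qquad s_v^L=\Lambda_v^{-1}\Big(\sum_i\Sigma_{v,i}^{-1}s_{v,i}+(1-n)\Sigma_{v,\lambda}^{-1}s_{v,\lambda}\Big).$$

Here $\Sigma_{v,i}$ and $\Sigma_{v,\lambda}$ are the covariances of the backward kernels, and $\Lambda_v=\sum_i\Sigma_{v,i}^{-1}+(1-n)\Sigma_{v,\lambda}^{-1}$. The second score is designed to approximate that of $\pi^v$.

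Either score can drive annealed Langevin dynamics [19]. We give each step its own index and count down:

$$\theta_{p-1}=\theta_p+h_p\hat s_p(\theta_p)+\sqrt{2h_p}\,z_p,\qquad p=N,\dots,1.\tag{1}$$

The $z_p$ are independent standard Gaussians, and $\hat s_p$ estimates the score of a bridging density $\pi_p$. A level with several steps corresponds to a repeated density.

The main result of Touron et al. [21, Proposition 2] bounds the error of (1) by composing the single-level estimate of Dalalyan and Karagulyan [6]. A level with step size $h$ and constants $(m,M)$ contributes a bias $1.65(M/m)\sqrt{hd}$, a score error, and its Wasserstein distance to the previous level. These contributions are discounted and added. The resulting rule runs every level to equilibrium, including the last and worst-conditioned one, so it shows no gain in conditioning from annealing.

Pedrotti and Whalley [16] have since reduced the single-level bias to $6hM\sqrt{d/m}$. The table gives the number of steps for error $O(\delta\sqrt{d/m})$ with exact scores, leaving aside the cost of first coming within $O(\sqrt{d/m})$ of the target. We write $\kappa=M/m$.

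| Guarantee | Number of steps |
|---|---|
| Rule of [21], last level alone | $\kappa^2\delta^{-2}$ |
| [16] applied to $\pi$ | $\kappa\delta^{-1}\log(1/\delta)$ |
| [16] applied to $\pi^v$ with $v=\delta^2/m$ | $\delta^{-3}\log(1/\delta)$ |
| This paper, upper and lower bound on the path $(\pi^v)$ | $\delta^{-1}\min\{\kappa,\delta^{-1}\}$ |

Other analyses of annealed Langevin work in KL divergence, under weaker assumptions and with higher polynomial costs [5, 10]; see also [11]. Different samplers are known to reduce the dependence on $\kappa$ when given accurate diffused scores, including reverse diffusions [1, 17] and chains of backward conditionals [23]. Our results concern the recursion (1), whose appeal in SBI is that it forgets the score errors made at high noise.

**Contributions.**

**(i) Wasserstein bound (Section 2).** We prove a global bound for arbitrary smooth, strongly log-concave bridging densities (Proposition 1). It is of first order in the step size, and it replaces the distance between consecutive densities by a finer quantity.

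**(ii) Optimal decision rule (Section 3).** On the diffusion path we prescribe the number of levels, their positions and the step sizes (Proposition 2). Apart from the warm-up, the number of steps is optimal up to an absolute constant (Proposition 3).

**(iii) Geffner vs. Linhart (Section 4).** For Gaussian individual posteriors with unequal covariances, the ratio between the costs of the two composite scores can be arbitrarily large (Propositions 4 and 5).

## 2 Refined Wasserstein error bounds for annealed Langevin dynamics

We write $\|X\|=(\mathrm E|X|^2)^{1/2}$, and $C,c$ denote positive absolute constants that may change from line to line. A density proportional to $e^{-V}$, with $V\in C^2$, is $m$-log-concave and $M$-smooth if $0\prec mI_d\preceq\nabla^2V\preceq MI_d$. As in [21], score errors are measured along the iterates:

$$\epsilon_p=\|\hat s_p(\theta_p)-\nabla\log\pi_p(\theta_p)\|.$$

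Part of the difference between two consecutive densities can be absorbed by the noise that the algorithm injects anyway. The following definition measures what is left.

**Definition.** A pair $(a,b)$ is an *$h$-link* from $\mu$ to $\nu$ if there are random vectors $X\sim\mu$, $\xi\sim\mathcal N(0,I_d)$ independent of $X$, and $Y\sim\nu*\mathcal N(0,hI_d)$ such that $R=Y-X-\sqrt h\,\xi$ satisfies

$$\|\mathrm E[R\mid X]\|\le a,\qquad\|R-\mathrm E[R\mid X]\|\le b.$$

The first quantity is akin to a barycentric transport cost [9]. If $\mu$ has a density, then $(\mathcal W_2(\mu,\nu),0)$ is always a link: take $Y=S(X)+\sqrt h\,\xi$, with $S$ the optimal transport map.

**Proposition 1 (Global Wasserstein error bound).** *Let $\pi_p$ be $m_p$-log-concave and $M_p$-smooth for $0\le p\le N$. For $p\ge1$, let $0<h_p\le1/M_p$ and let $(a_p,b_p)$ be an $h_p$-link from $\pi_p$ to $\pi_{p-1}$. Put $h_0=0$, $r_p=1-m_ph_p$ and $\rho_p=r_1\cdots r_p$, with $\rho_0=1$. Then*

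$$\begin{aligned}\mathcal W_2(\mathcal L(\theta_0),\pi_0)\le{}&\rho_N\Big(\mathcal W_2(\mathcal L(\theta_N),\pi_N)+h_N\sqrt{M_Nd}\Big)\\&+\sum_{p=1}^N\rho_{p-1}(h_p\epsilon_p+L_p)+\Big(\sum_{p=1}^N\rho_{p-1}^2Q_p\Big)^{1/2},\end{aligned}$$

*where*

$$L_p=a_p+m_ph_p^2\sqrt{M_pd}+|h_p-h_{p-1}|\sqrt{M_{p-1}d},\qquad Q_p=b_p^2+h_p^3d\,(M_{p-1}^2+r_pM_p^2).$$

See Appendix A.1 for the proof. It builds on the idea of [16] that the local error is a telescoping term plus a martingale increment. Their decomposition comes from a Poisson equation for a stationary diffusion. We obtain one for a moving target from the backward step of the proximal sampler [13] and a Stein kernel.

**Corollary 1 (Single-level bound).** *Run $k$ steps of size $h\le1/M$ on an $m$-log-concave, $M$-smooth density $\mu$, with score errors at most $\epsilon$. Then*

$$\mathcal W_2(\mathcal L(\theta_0),\mu)\le(1-mh)^k\,\mathcal W_2(\mathcal L(\theta_k),\mu)+3hM\sqrt{d/m}+\epsilon/m.$$

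This is the order found in [16]. Composing it over levels gives the bound of [21] with $3hM\sqrt{d/m}$ in place of $1.65(M/m)\sqrt{hd}$. That bound also allows $1/M<h<2/(m+M)$, but its bias term then exceeds $\sqrt{d/m}$. To go beyond Corollary 1, we need links with $b_p\ne0$.

**Diffusion setting.** For $2\le m\le M\le\infty$, let $\mathcal P(m,M)$ be the set of $m$-log-concave, $M$-smooth densities whose mean has norm at most $\sqrt{md}$. The condition $m\ge2$ says that the posterior is more concentrated than the reference $\mathcal N(0,I_d)$. For $M=\infty$ we only require $V-m|\cdot|^2/2$ to be convex with values in $\mathbb R\cup\{\infty\}$, which allows hard constraints.

**Lemma 1 (Links along the diffusion path).** *Let $\pi\in\mathcal P(m,M)$ and $v>0$. Then $\pi^v$ is $m(v)$-log-concave and $M(v)$-smooth, where*

$$\frac1{m(v)}=\frac{1-v}m+v,\qquad\frac1{M(v)}=\frac{1-v}M+v.$$

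*If $0<v'\le v<1$ and $\Delta=(v-v')/(1-v)\le h$, then $(\Delta\sqrt{md},\ \Delta\sqrt{d/h})$ is an $h$-link from $\pi^v$ to $\pi^{v'}$.*

The Hessian bounds are classical (see [23, Lemma 2]), and both claims are proved in Appendix A.2. The distance $\mathcal W_2(\pi^v,\pi^{v'})$ can be of order $\Delta\sqrt{d/v}$, and the bound of [21] adds these distances linearly. In our link, the part that is added linearly does not blow up as $v\to0$.

## 3 Optimal guidelines for annealed Langevin hyperparameters

### 3.1 Decision rule

Fix a relative accuracy $\delta\in(0,1/100]$ and put

$$\kappa_\delta=\min\{\kappa,1/\delta\},\qquad K=\kappa_\delta/\delta.$$

Define $w_1=\sqrt\delta$ and $w_{p+1}=w_p+(1+w_p^2)/K$. Let $T$ be the first index with $w_T\ge1/(2\sqrt\delta)$, and let $N=T+\lceil\log_2m\rceil$. We take $\pi_p=\pi^{v_p}$, with

$$v_p=\frac{\delta w_p^2}m,\quad h_p=\frac{v_p}{\kappa_\delta}\quad(1\le p\le T),\qquad\qquad v_p=h_p=\frac1m\quad(T<p\le N).\tag{2}$$

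The steps $p>T$ come first and serve as a warm-up. Afterwards each level receives one step, whose size is proportional to the noise variance, as in [19].

**Proposition 2 (Guarantee for the decision rule).** *Let $\pi\in\mathcal P(m,M)$ and $\theta_N\sim\mathcal N(0,I_d)$. Schedule (2) has*

$$N\le\frac3\delta\min\Big\{\kappa,\frac1\delta\Big\}+\lceil\log_2m\rceil$$

*steps and satisfies*

$$\mathcal W_2(\mathcal L(\theta_0),\pi)\le C\Big(\delta\sqrt{\frac dm}+\frac{\bar\epsilon}m\Big),\qquad\bar\epsilon=\max_p\ \epsilon_p\exp\Big(-\frac14\sqrt{\frac{mv_p}\delta}\Big).$$

See Appendix A.3 for the proof. With exact scores, an error $\gamma\le\sqrt{d/m}$ is thus reached in $O(d/(m\gamma^2)+\log m)$ steps, whatever the value of $M$.

For a composite score, $\epsilon_p$ includes both the training error and the gap to $\nabla\log\pi^{v_p}$. The weight in $\bar\epsilon$ discounts both quickly once $v_p$ exceeds $\delta/m$. This suits composite scores, whose gap vanishes at $v=0$.

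### 3.2 Optimality

**Proposition 3 (Lower bound over all schedules).** *Let $d\ge3$, $2\le m\le M\le\infty$ and $0<\delta\le1/2000$. There is a target $\pi\in\mathcal P(m,M)$ with the following property. Run (1) from $\mathcal N(0,I_d)$ with the exact scores of $\pi^{v_p}$, for any levels $1\ge v_N\ge\dots\ge v_1\ge0$ and any step sizes $0<h_p\le1/M(v_p)$. If $\mathcal W_2(\mathcal L(\theta_0),\pi)\le\delta\sqrt{d/m}$, then*

$$N\ge\frac c\delta\min\Big\{\kappa,\frac1\delta\Big\}.$$

See Appendix A.4 for the proof. The schedule may depend on $\pi$, so the main difficulty is to exclude cancellation between the errors of different steps. We use a skew-normal target for which the expected final value of one coordinate is a convex function of the current state. Every annealing error and every discretization error then has the same sign.

## 4 Comparison of composite scores in a Gaussian setting

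We now take a standard Gaussian prior, Gaussian individual posteriors, and exact individual scores and covariances. Touron et al. compare the two composite scores under their own rule, when all individual posteriors have the same covariance. We allow the covariances to differ, as they do in linear regression.

**Proposition 4 (Cost of Linhart's score).** *Suppose that $\pi\in\mathcal P(m,\infty)$. Run (1) from $\mathcal N(0,I_d)$ with the score $s^L$, using the rule of Section 3.1 with $\kappa_\delta$ replaced by $1$. Then $N\le3/\delta+\lceil\log_2m\rceil$ and $\mathcal W_2(\mathcal L(\theta_0),\pi)\le C\delta\sqrt{d/m}$.*

See Appendix A.5 for the proof. The order $1/\delta$ is necessary even for isotropic Gaussians (Appendix A.4, Step 1). Independence of $\kappa$ is known for reverse diffusions on Gaussians [17], and Proposition 4 shows that annealed Langevin shares it.

**Proposition 5 (Cost of Geffner's score).** *Let $n$ be even and $2\le m\le M<\infty$. There is a linear regression model with $n$ observations and posterior $\pi=\mathcal N(0,\mathrm{diag}(1/m,1/M))$ for which the following holds. Run (1) from $\mathcal N(0,I_2)$ with the score $s^G$ at arbitrary levels and with $h_p\le2/M_p$, where $M_p$ is the smoothness constant of the bridging density. If $\mathcal W_2(\mathcal L(\theta_0),\pi)\le1/(5\sqrt m)$, then $N\ge\kappa/15$.*

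See Appendix A.6 for the proof. In this model Geffner's densities form a geometric tempering path, for which other limitations are established in [4].

## 5 Conclusion

We have sharpened the global Wasserstein bound for annealed Langevin dynamics and determined its complexity along the diffusion path, up to constants and an additive $\log m$. The cost grows linearly in $\kappa$ up to $\kappa=1/\delta$ and is constant in $\kappa$ afterwards.

Proposition 1 applies to any smooth, strongly log-concave bridging densities, whereas the optimal rate is specific to the diffusion path. Proposition 5 shows that this rate fails for Geffner's path. Outside the Gaussian setting, we have not bounded the contribution of Linhart's approximation to $\bar\epsilon$. Doing so, and weakening log-concavity, remain open.

## A Theoretical results

We write $A:B=\mathrm{tr}(A^\top B)$. For an $M$-smooth density proportional to $e^{-V}$, integration by parts gives $\mathrm E|\nabla V|^2=\mathrm E\Delta V\le Md$.

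### A.1 Proof of Proposition 1 and Corollary 1

We use [12, Proposition 3.1]: if $G$ is centred and $\mathrm E[G\cdot\nabla f(G)]=\mathrm E[\mathsf T(G):\nabla^2f(G)]$ for all smooth test functions $f$, then

$$\mathcal W_2^2(\mathcal L(G),\mathcal N(0,I_d))\le\mathrm E|\mathsf T(G)-I_d|_F^2.\tag{3}$$

The Stein kernel $\mathsf T$ used below is the moment-map kernel of [7]. A conditional optimal coupling of a noise term with a Gaussian also appears in [15].

**Lemma 2 (One-step coupling).** *Let $\nu\propto e^{-V}$ be strongly log-concave and $M$-smooth, and let $(a,b)$ be an $h$-link from $\mu$ to $\nu$. There are $X\sim\mu$, $X'\sim\nu$ and $z\sim\mathcal N(0,I_d)$ independent of $X$ such that*

$$X'+h\nabla V(X')=X+\sqrt{2h}\,z+D+\Xi,$$

*with $\|D\|\le a$, $\mathrm E[\Xi\mid X]=0$ and $\|\Xi\|^2\le b^2+h^3M^2d$.*

*Proof.* Take $(X,\xi,Y)$ and $R$ from the link. Given this triple, draw $X'$ from the density proportional to $e^{-U}$, where $U(x)=V(x)+|x-Y|^2/(2h)$. Since $Y\sim\nu*\mathcal N(0,hI_d)$, Bayes' rule gives $X'\sim\nu$. Put

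$$G=\sqrt h\,\nabla U(X')=\big(X'+h\nabla V(X')-Y\big)/\sqrt h.$$

Conditionally on the triple, integration by parts against $e^{-U}$ gives $\mathrm EG=0$ and

$$\mathrm E[G\cdot\nabla f(G)]=\mathrm E\big[(I_d+h\nabla^2V(X')):\nabla^2f(G)\big].$$

As $\nabla U$ is a bijection, $X'$ is conditionally a function of $G$. By (3), the conditional law of $G$ is within $hM\sqrt d$ of $\mathcal N(0,I_d)$.

Let $\xi'$ be a standard Gaussian coupled optimally with $G$, conditionally on the triple. This coupling can be chosen measurably [22, Corollary 5.22]. Then $\xi'$ is independent of $(X,\xi,Y)$, so $z=(\xi+\xi')/\sqrt2$ is a standard Gaussian independent of $X$. The identity holds with

$$D=\mathrm E[R\mid X],\qquad\Xi=(R-D)+\sqrt h\,(G-\xi').$$

The last term is centred given the triple, hence orthogonal to $R-D$. This gives the claims on $\Xi$. ∎

*Proof of Proposition 1.* Write $\pi_p\propto e^{-V_p}$, and couple $X_N\sim\pi_N$ optimally with $\theta_N$. Given the past up to $(X_p,\theta_p)$, draw $(z_p,X_{p-1},D_p,\Xi_p)$ from the conditional law given $X=X_p$ supplied by Lemma 2. Then $X_{p-1}\sim\pi_{p-1}$, the vector $z_p$ is a standard Gaussian independent of the past, and $\Xi_p$ is centred given the past. We use $z_p$ in (1).

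Set $g_p=h_p\nabla V_p(X_p)$ and $Z_p=X_p+g_p-\theta_p$. By averaging the Hessian along a segment,

$$\nabla V_p(X_p)-\nabla V_p(\theta_p)=A(Z_p-g_p),$$

where $A$ is symmetric, depends only on the past, and satisfies $m_pI_d\preceq A\preceq M_pI_d$. Subtracting (1) from the identity of Lemma 2 gives

$$\begin{aligned}Z_{p-1}={}&F+\Xi_p+m_ph_pg_p+D_p\\&+(h_{p-1}-h_p)\nabla V_{p-1}(X_{p-1})-h_p(\hat s_p+\nabla V_p)(\theta_p),\end{aligned}$$

where $F=(I_d-h_pA)Z_p+h_p(A-m_pI_d)g_p$.

The two matrices in $F$ are positive semidefinite, commute, and sum to $r_pI_d$. The Cauchy–Schwarz inequality in each eigendirection gives

$$|F|^2\le r_p^2|Z_p|^2+r_ph_pM_p|g_p|^2.$$

Moreover $\|g_p\|\le h_p\sqrt{M_pd}$, and $F$ is orthogonal to $\Xi_p$. Hence

$$\|Z_{p-1}\|\le\big(r_p^2\|Z_p\|^2+Q_p\big)^{1/2}+L_p+h_p\epsilon_p.$$

If $\|Z_p\|\le x+\sqrt y$ with $x,y\ge0$, it follows that

$$\|Z_{p-1}\|\le(r_px+L_p+h_p\epsilon_p)+\sqrt{r_p^2y+Q_p}.$$

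Iterate this from $x=\mathcal W_2(\mathcal L(\theta_N),\pi_N)+h_N\sqrt{M_Nd}$ and $y=0$. Since $Z_0=X_0-\theta_0$, the proposition follows. ∎

*Proof of Corollary 1.* Use the links $(0,0)$ and put $r=1-mh$. The terms containing $\sqrt{Md}$ sum to $(r^k+(1-r^k)+1)h\sqrt{Md}\le2hM\sqrt{d/m}$. The score errors contribute at most $\epsilon/m$. The sum under the square root is at most $h^3M^2d(1+r)/(1-r^2)=h^2M^2d/m$. ∎

### A.2 Proof of Lemma 1

Put $\alpha=1-v$ and $X=\sqrt\alpha\,\theta+\sqrt v\,z$. Differentiating the convolution gives

$$-\nabla^2\log\pi^v(x)=v^{-1}I_d-\alpha v^{-2}\,\mathrm{Cov}(\theta\mid X=x).$$

The conditional law has constants $m+\alpha/v$ and $M+\alpha/v$. By the Cramér–Rao and Brascamp–Lieb [3] inequalities, its covariance lies between $(M+\alpha/v)^{-1}I_d$ and $(m+\alpha/v)^{-1}I_d$. This gives the Hessian bounds.

Next, $\sqrt{1+\Delta}\,X$ has law $\pi^{v'}*\mathcal N(0,\Delta I_d)$. We may therefore take $Y=\sqrt{1+\Delta}\,X+\sqrt{h-\Delta}\,\xi$, for which

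$$R=(\sqrt{1+\Delta}-1)X-(\sqrt h-\sqrt{h-\Delta})\,\xi.$$

The two coefficients are at most $\Delta/2$ and $\Delta/\sqrt h$. Finally, $\|\theta\|^2\le md+d/m\le2md$, so $\|X\|^2\le2md$. ∎

The same moment bound gives

$$\mathcal W_2(\pi^v,\pi)\le v\sqrt{2md}+\sqrt{vd}\le3\sqrt{vd}\qquad(v\le1/m).\tag{4}$$

### A.3 Proof of Proposition 2

Put $m_p=m(v_p)$, $M_p=M(v_p)$ and $v_0=v_1$. Note that $h_p\le v_p\le1/M_p$, and that $mh_p=w_p^2/K$ for $p\le T$.

**Estimates on the schedule.** These estimates only use $K\ge1/\delta$. For $p<T$ we have $w_p^{-1}+w_p\le3/(2\sqrt\delta)$, so

$$w_{p+1}/w_p\le1+\tfrac32\sqrt\delta\le1.15.$$

Thus $v_T\le1/m$, and $m/2\le m_p\le m$ for all $p$. Also

$$\arctan w_{p+1}-\arctan w_p\ge\frac{1+w_p^2}{K(1+w_{p+1}^2)}\ge\frac1{1.15^2K}.$$

Therefore $T\le1+2.1K\le3K$, which is the bound on $N$.

The recursion for $w$ gives $\sum_{j<p}mh_j=w_p-w_1-(p-1)/K\ge w_p-4$ for $p\le T$. Hence $\rho_{p-1}\le e^{2-w_p/2}$, and

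$$\sum_{p\le T}\rho_{p-1}(1+w_p)^6e^{w_p/4}\le CK,\qquad\rho_T\le Ce^{-1/(4\sqrt\delta)}\le C\delta^2.\tag{5}$$

Let $\Gamma_p=1-v_{p-1}/v_p$. Then $\Gamma_1=0$, and for $2\le p\le T$,

$$K\Gamma_p\le\frac{2(1+w_{p-1}^2)}{w_p}\le\min\Big\{\frac3{\sqrt\delta},\ \frac{2(1+w_p^2)}{w_p}\Big\}.\tag{6}$$

**Warm-up.** For $p>T$ we have $r_p\le1/2$, and $\mathcal W_2(\mathcal N(0,I_d),\pi^{1/m})\le3\sqrt{md}$. Corollary 1 and (4) give

$$\mathcal W_2(\mathcal L(\theta_T),\pi_T)\le C\sqrt{d/m}+\frac2m\max_{p>T}\epsilon_p.$$

We now apply Proposition 1 to the last $T$ steps, with $\pi_0=\pi^{v_1}$. Since $h_T\sqrt{M_Td}\le\sqrt{d/m}$, (5) bounds its first term by $C(\delta\sqrt{d/m}+\bar\epsilon/m)$.

**Links.** Let $\Delta_p=(v_p-v_{p-1})/(1-v_p)\le2\Gamma_pv_p$. By (6), $\Delta_p/h_p\le2\delta K\Gamma_p\le6\sqrt\delta\le1$. Lemma 1 therefore applies, and the second bound in (6) gives

$$a_p\le\frac{4w_p(1+w_p^2)}K\,\delta\sqrt{\frac dm},\qquad b_p^2\le\frac{16(1+w_p^2)^2}K\,\frac{\delta^2d}m.$$

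**Discretization terms.** If $\kappa_\delta=1/\delta$, then $h_pM_p\le h_p/v_p=\delta$. If $\kappa_\delta=\kappa$, then $h_pM_p\le h_pM=\delta w_p^2$. In both cases, using $h_p\le v_p$,

$$h_pM_p\le\delta(1+w_p^2),\qquad h_p\sqrt{M_pd}\le w_p(1+w_p)\,\delta\sqrt{d/m}.$$

For $p\ge2$ we have $h_p-h_{p-1}=\Gamma_ph_p$ and $h_p\le2h_{p-1}$. Together with (6), these bounds yield

$$L_p\le\Big(\frac{C(1+w_p)^6}K+\mathbf 1_{p=1}\Big)\delta\sqrt{\frac dm},\qquad Q_p\le\frac{C(1+w_p)^6}K\,\frac{\delta^2d}m.$$

Also $h_p\epsilon_p\le w_p^2e^{w_p/4}\bar\epsilon/(Km)$. Summing with (5), and using $\rho_{p-1}^2\le\rho_{p-1}$, we obtain

$$\mathcal W_2(\mathcal L(\theta_0),\pi^{v_1})\le C\big(\delta\sqrt{d/m}+\bar\epsilon/m\big).$$

As $v_1=\delta^2/m$, (4) completes the proof. ∎

### A.4 Proof of Proposition 3

Put $\sigma^2=1/m\le1/2$. The target is a product of $\lfloor d/3\rfloor$ copies of $\mathcal N(0,\sigma^2)\otimes\nu$, completed by $\mathcal N(0,\sigma^2)$ coordinates. Here $\nu$ is a centred law on $\mathbb R^2$, chosen below. The chain factorizes over the blocks, and $\mathcal W_2^2$ is additive over products. Since $d/\lfloor d/3\rfloor\le9$, the error on each block is at most $3\delta\sigma$. Write $H_p=h_1+\dots+h_p$.

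#### Step 1: the Gaussian block

The variance of level $p$ is $s_p=\sigma^2+v_p(1-\sigma^2)\ge h_p$. The variance $S_p$ of the chain satisfies $S_N=1$ and

$$S_{p-1}=s_p+(1-h_p/s_p)^2(S_p-s_p)+h_p^2/s_p.\tag{7}$$

The levels are monotone, so $S_p\ge s_p$ by induction. Thus $E_p=S_p-\sigma^2$ satisfies

$$E_{p-1}\ge v_p/2,\qquad E_{p-1}\ge(1-h_p/s_p)^2E_p+h_p^2/s_p.$$

The accuracy assumption gives $E_0\le7\delta\sigma^2$, while $E_N\ge\sigma^2$. If $H_p\le\sigma^2/8$, then $\prod_{j\le p}(1-h_j/s_j)^2\ge3/4$. Hence $H_N>\sigma^2/8$.

Let $P$ be the least index with $H_P>\sigma^2/8$. The two inequalities above give $E_0\ge3v_p/8$ for $p\le P$, and $E_0\ge\frac34\sum_{p\le P}h_p^2/s_p$. We obtain, in turn,

$$v_p\le19\delta\sigma^2\ \ (p\le P),\qquad\sum_{p\le P}h_p^2\le19\delta\sigma^4,\qquad H_P\le\sigma^2/4.\tag{8}$$

By Cauchy–Schwarz, $N\ge H_P^2/\sum_{p\le P}h_p^2\ge1/(1216\,\delta)$. If $\kappa_\delta<4000$, this proves the proposition with $\nu=\mathcal N(0,\sigma^2I_2)$.

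Assume from now on that $\kappa_\delta\ge4000$, and put $\tau^2=2000\,\sigma^2/\kappa_\delta$. Then $2/M\le\tau^2\le\sigma^2/2$. Since $h_p\le1/M+v_p$, (8) gives

$$v_p\le\tau^2/100,\qquad h_p\le\tau^2/100\qquad(p\le P).\tag{9}$$

#### Step 2: the skew-normal block

Let $\Sigma=\mathrm{diag}(\sigma^2,\tau^2)$, $\beta=(\sigma,\tau)/5$ and $\bar\zeta=\mathrm E|\zeta|$, where $\zeta\sim\mathcal N(0,1)$. Let $\nu$ be the law of $G+\beta(|\zeta|-\bar\zeta)$, where $G\sim\mathcal N(0,\Sigma-\beta\beta^\top)$ is independent of $\zeta$. This is a centred skew-normal law [2]. With $\alpha=1-v$, the law $\nu^v$ has the same form, with parameters

$$\Sigma_v=\alpha\Sigma+vI_2=:\mathrm{diag}(1/A,1/B),\qquad\beta_v=\sqrt\alpha\,\beta.$$

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function, and put $\psi=\log\Phi$. Conditioning a Gaussian vector on $\zeta>0$ shows that $\nu^v\propto e^{-V_v}$, where

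$$V_v(x)=\tfrac12(x+\bar\zeta\beta_v)^\top\Sigma_v^{-1}(x+\bar\zeta\beta_v)-\psi(\ell_v(x)),\qquad\ell_v(x)=\omega_v\cdot(x+\bar\zeta\beta_v),$$

$$\omega_v=\frac{\Sigma_v^{-1}\beta_v}{(1-\beta_v^\top\Sigma_v^{-1}\beta_v)^{1/2}}=\eta\,(\sigma A,\tau B),\qquad\frac\alpha{25}\le\eta^2\le\frac\alpha{23}.$$

Sampford's inequalities [18] state that $-1<\psi''<0$ and $\psi'''>0$ on $\mathbb R$. As $\omega_v^\top\Sigma_v\omega_v\le2/23$, we get

$$\Sigma_v^{-1}\preceq\nabla^2V_v=\Sigma_v^{-1}+|\psi''(\ell_v)|\,\omega_v\omega_v^\top\preceq2\Sigma_v^{-1}\preceq2\tau^{-2}I_2.\tag{10}$$

In particular, the target belongs to $\mathcal P(m,M)$. All derivatives of $\psi$ grow at most polynomially, which justifies the differentiations and integrations by parts below. A subscript $p$ will stand for $v_p$.

#### Step 3: convexity of the backward functions

As in the weak error analysis of [20], define

$$u_0(x)=x_1,\qquad u_p(x)=\mathrm E\,u_{p-1}(x'),\qquad x'=x-h_p\nabla V_p(x)+\sqrt{2h_p}\,z.$$

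Let $J_p=I_2-h_p\nabla^2V_p$. By Lemma 1, $0\preceq J_p\preceq I_2$. We have

$$\nabla u_p=J_p\,\mathrm E\nabla u_{p-1}(x'),$$

$$\nabla^2u_p=J_p\,\mathrm E\nabla^2u_{p-1}(x')\,J_p+h_p\psi'''(\ell_p)\,\mathrm E[\omega_p\cdot\nabla u_{p-1}(x')]\,\omega_p\omega_p^\top.\tag{11}$$

We claim that each $J_p$ preserves the convex cone $\mathcal C=\{y:|y_2|\le\tau y_1/(2\sigma)\}$. Drop the index and let $y\in\mathcal C$. Since $\tau^2B\le\sigma^2A$,

$$\tfrac12\eta\sigma Ay_1\le\omega\cdot y\le\tfrac32\eta\sigma Ay_1.\tag{12}$$

Using $hB\le1$ and $|\psi''|\le1$, we find

$$(Jy)_1\ge\big(1-hA-\tfrac32h\eta^2\sigma^2A^2\big)y_1,\qquad|(Jy)_2|\le\frac\tau{2\sigma}\big(1-hB+3h\eta^2\sigma^2AB\big)y_1.$$

The claim follows from $A\le B$ and $B-A=\alpha(\sigma^2-\tau^2)AB\ge\frac92\eta^2\sigma^2AB$.

By induction, $\nabla u_p$ takes values in $\mathcal C$. By (11) and (12), every $u_p$ is then convex. The bound on $(Jy)_1$ also gives $(Jy)_1\ge(1-2h/\sigma^2)y_1$, so $\partial_1u_p\ge1-2H_P/\sigma^2\ge1/2$ for $p\le P$. With (9) and (12), this yields

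$$\omega_j\cdot\nabla u_{j-1}\ge c/\sigma\quad\text{everywhere, for }j\le P.\tag{13}$$

#### Step 4: all local errors are nonnegative

Let $u$ be any of the convex functions $u_p$, and let $X\sim\nu^v$.

*Change of level.* The Ornstein–Uhlenbeck equation reads

$$\frac{d}{dv}\nu^v(u)=\frac1{2\alpha}\mathrm E[\Delta u(X)-X\cdot\nabla u(X)]\qquad(0<v<1).$$

Integration by parts on the half-line gives $\mathrm E[(|\zeta|-\bar\zeta)f(|\zeta|)]=\mathrm E[\chi(|\zeta|)f'(|\zeta|)]$, where $\chi=1-\bar\zeta(1-\Phi)/\varphi\le1$. Together with Gaussian integration by parts, this gives

$$\mathrm E[X\cdot\nabla u(X)]=\mathrm E\big[\big(\Sigma_v-(1-\chi(|\zeta|))\beta_v\beta_v^\top\big):\nabla^2u(X)\big]\le\mathrm E\Delta u(X),$$

because $\Sigma_v\preceq I_2$. Hence $\nu^v(u)$ is nondecreasing in $v$.

*Langevin step.* Let $X^s=X-s\nabla V_v(X)+\sqrt{2s}\,z$. Integrating by parts in $z$ and then in $X$, we obtain

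$$\frac d{ds}\mathrm Eu(X^s)=\mathrm E[\Delta u(X^s)-\nabla V_v(X)\cdot\nabla u(X^s)]=s\,\mathrm E[\nabla^2V_v(X):\nabla^2u(X^s)].$$

By (10) and convexity, this is at least $sB\,\mathrm E\,\partial_2^2u(X^s)\ge0$.

*Summation.* Put $v_{N+1}=1$, $v_0=0$ and $\nu_p=\nu^{v_p}$. The error in the mean of the first coordinate is

$$\nu_{N+1}(u_N)-\nu_0(u_0)=\sum_{p=0}^N(\nu_{p+1}-\nu_p)(u_p)+\sum_{p=1}^N\nu_p(u_p-u_{p-1}).$$

It is at most $3\delta\sigma$. Dropping the first sum and using $B_p\ge1/(2\tau^2)$ for $p\le P$, we obtain

$$3\delta\sigma\ge\frac1{2\tau^2}\sum_{p\le P}\int_0^{h_p}s\,\mathrm E\,\partial_2^2u_{p-1}(X_p^s)\,ds,\tag{14}$$

where $X_p^s$ is $X^s$ at level $v_p$.

#### Step 5: size of the local errors

Let $\mathcal I=\{p\le P:H_{p-1}\ge\tau^2/50\}$. We show that

$$\mathrm E\,\partial_2^2u_{p-1}(X_p^s)\ge c/\sigma\qquad(p\in\mathcal I,\ 0\le s\le h_p).\tag{15}$$

By (9), there is $q\ge1$ with $\tau^2/50\le\sum_{j=q}^{p-1}h_j\le3\tau^2/100$. Run the chain $(\vartheta_j)$ from $\vartheta_{p-1}=X_p^s$. Define $y_{p-1}=e_2$ and $y_{j-1}=J_j(\vartheta_j)y_j$. Iterating (11), dropping nonnegative terms and using (13), we get

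$$\mathrm E\,\partial_2^2u_{p-1}(X_p^s)\ge\frac c\sigma\sum_{j=q}^{p-1}h_j\,\mathrm E\big[\psi'''(\ell_j(\vartheta_j))\,(\omega_j\cdot y_j)^2\big].\tag{16}$$

For $q\le j\le p-1$, we have $|y_j|\le1$, and so $|y_j-e_2|\le0.06$ by (10). By (9), the second coordinate of $\omega_j$ is at least $c/\tau$ and at least as large as the first. Hence $\omega_j\cdot y_j\ge c/\tau$.

It remains to control $\ell_j(\vartheta_j)$. The coordinates of $X\sim\nu_p$ have $L^2$ norms at most $2\sigma$ and $2\tau$. Those of $\omega_j$ are at most $1/\sigma$ and $1/\tau$. Since $|\psi'(t)|\le1+|t|$, we have

$$\|\ell_j(X)\|\le C,\qquad\|\nabla V_j(X)\|\le C/\tau\qquad(j\le p).$$

Let $R=\max_{q\le j<p}\|\vartheta_j-X\|$, which is finite. The step sizes leading from $X$ to $\vartheta_j$ sum to at most $0.04\tau^2$. By (10),

$$R\le0.04\,\tau^2\,(C/\tau+2R/\tau^2)+0.4\,\tau.$$

Thus $R\le C\tau$ and $\|\ell_j(\vartheta_j)\|\le C$. With probability at least $1/2$, $\ell_j(\vartheta_j)$ lies in a fixed compact interval, on which $\psi'''\ge c$. Each expectation in (16) is therefore at least $c/\tau^2$, which proves (15).

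Finally, $\sum_{p\in\mathcal I}h_p\ge\sigma^2/8-3\tau^2/100\ge\sigma^2/10$. By (14), (15) and Cauchy–Schwarz,

$$3\delta\sigma\ge\frac c{\sigma\tau^2}\sum_{p\in\mathcal I}h_p^2\ge\frac{c\,\sigma^3}{\tau^2N}.$$

Since $\sigma^2/\tau^2=\kappa_\delta/2000$, we conclude that $N\ge c\,\kappa_\delta/\delta$. ∎

### A.5 Proof of Proposition 4

**The score is exact.** We recall why $s^L$ is exact for Gaussians [14]. Put $\alpha=1-v$. For an individual posterior $\mathcal N(\mu_i,\Omega_i^{-1})$, we have $\Sigma_{v,i}^{-1}=\Omega_i+(\alpha/v)I_d$ and

$$\Sigma_{v,i}^{-1}s_{v,i}(\theta)=-\Omega_i(\theta-\sqrt\alpha\mu_i)/v.$$

The same formulas hold for the prior and for $\pi$. They are affine in $(\Omega_i,\Omega_i\mu_i)$, and the weights $1,\dots,1,1-n$ sum to one. Hence $s_v^L=\nabla\log\pi^v$.

The iterates are therefore Gaussian, with covariances that are diagonal in an eigenbasis of the covariance of $\pi$. It suffices to bound the error of the mean and of each standard deviation. We use the notation of Appendix A.3, with $K=1/\delta$, $h_p=v_p$ and $v_0=v_1$.

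**Mean.** Let $\mu$ be the mean of $\pi$, and put $e_p=|\mathrm E\theta_p-\sqrt{1-v_p}\,\mu|$. Then

$$e_{p-1}\le r_pe_p+(v_p-v_{p-1})\sqrt{md}.$$

The warm-up gives $e_T\le2\sqrt{d/m}$. By (5) and (6), $e_0\le C\delta\sqrt{d/m}$. Replacing $\sqrt{1-v_1}\,\mu$ by $\mu$ costs at most $\delta^2\sqrt{d/m}$.

**Variances.** Consider an eigenvalue $\ell^2/m$ of the target covariance, so that $0<\ell\le1$. Put $s_p=(1-v_p)\ell^2/m+v_p$ and $q_p=v_p/s_p\in[m_ph_p,1]$. Recursion (7) gives $S_p\ge s_p$ and

$$S_{p-1}\le(1-q_p)S_p+q_p(\ell^2/m+2v_p).$$

In particular $S_T\le4/m$. For $p\le T$, the quantity $D_p=S_p-\ell^2/m-3v_p$ satisfies

$$D_{p-1}\le(1-q_p)D_p+f_p,\qquad f_p=\big(3(v_p-v_{p-1})-q_pv_p\big)_+.$$

The terms $f_p$ with $w_p<\ell$ sum to at most $3\delta\ell^2/m$. For $w_p\ge\ell$, we use $v_p\le q_p(\ell^2/m+v_p)$, the bound $3\Gamma_p\le9\sqrt\delta\le1$, and (6):

$$f_p\le3\Gamma_pq_p\ell^2/m\le6\,\delta\ell\,q_p(1+w_p)/m.$$

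Let $\rho'_p=\prod_{j\le p}(1-q_j)\le\rho_p$. Summation by parts and (5) give

$$\sum_{p\le T}\rho'_{p-1}q_p(1+w_p)\le1+w_1+\sum_{p=2}^T\rho_{p-1}(w_p-w_{p-1})\le C.$$

Since $\rho_T\le C\delta^2$ and $v_0=\delta^2/m$, we conclude that $0\le mS_0-\ell^2\le C(\delta\ell+\delta^2)$. Hence $|\sqrt{S_0}-\ell/\sqrt m|\le C\delta/\sqrt m$. Summing the squares over the $d$ directions completes the proof. ∎

### A.6 Proof of Proposition 5

Let $L=(m+M-2)/n$, and define the unit vectors

$$u_\pm=\big(\pm\sqrt{m-1},\ \sqrt{M-1}\big)\big/\sqrt{m+M-2}.$$

The simulator returns $x=(u,y)$, with $u$ uniform on $\{u_+,u_-\}$ and $y\sim\mathcal N(u\cdot\theta,1/L)$. Suppose that $(u_+,0)$ and $(u_-,0)$ are each observed $n/2$ times.

An individual posterior is centred, with precision $I_2+Luu^\top$. After diffusion its precision is $I_2+gLuu^\top$, where $g=(1-v)/(1+vL)$. Geffner's bridging density is thus a centred Gaussian with precision

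$$I_2+g\,\mathrm{diag}(m-1,M-1).$$

At $v=0$ this is the announced posterior. The condition on the step size gives $h_pg_p(M-1)\le2$.

Let $S_p$ be the variance of the first coordinate of $\theta_p$, and let $\bar S_p=\min\{S_p,1\}$. Then

$$S_{p-1}\ge\big(1-h_p(1+g_p(m-1))\big)^2\bar S_p+2h_p\ge\bar S_p-2h_pg_p(m-1)\ge\bar S_p-4/\kappa.$$

Since $S_N=1$, it follows that $S_0\ge1-4N/\kappa$. The accuracy assumption gives $\sqrt{S_0}\le1.2/\sqrt m$, so $S_0\le0.72$. Hence $N\ge0.07\,\kappa\ge\kappa/15$. ∎
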